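\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\AJ}{\mathrm{AJ}}
\newcommand{\ii}{\mathrm i}

\title{Aalen--Johansen as an efficient estimator\\ from unlinked non-Markov data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a non-Markov multistate process, the asymptotic variance of the Aalen--Johansen estimator exceeds the semiparametric bound by two terms, one for the error of a Markov prediction and one for the history that the prediction ignores. We show that both are the cost of not linking the transitions of each subject. The pooled transition counts of $n$ non-Markov subjects are within a bounded Kullback--Leibler divergence of those of $n$ Markov subjects, uniformly in $n$, and we find the limit of the likelihood ratio. Hence every rate in probability and every stochastic expansion proved for a function of the counts under the Markov assumption holds without it. We deduce a convolution theorem at non-Markov laws: the Aalen--Johansen is efficient among the count-based estimators that share its regularity under the Markov model. If $m$ of the $n$ records are linked, the first term can be removed at no cost under the Markov model if and only if $m\to\infty$, however slowly. No regular estimator reduces the second while $m=o(n)$. The results cover every process with bounded intensities.
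\end{abstract}

\section{Background}\label{sec:back}
Let $Y(t)\in\{0,\ldots,K\}$ be the state of a subject at time $t$, and let $p_k(t)=\pr\{Y(t)=k\}$. The estimator $\widehat p_k(t)$ of \citet{aalen1978} multiplies the matrices of observed transition proportions, as if $Y$ were Markov. Under independent censoring, it is consistent and asymptotically normal for non-Markov processes as well \citep{datta2001,glidden2002}. Later work has weakened the conditions and allowed delayed entry and covariates \citep{overgaard2019,niessl2023,bladt2023}. The martingale theory of \citet{andersen1993} does not apply in this setting, so each such result has needed its own proof.

\citet{mao2026} wrote the Aalen--Johansen as an augmented inverse probability of censoring weighted estimator and used this form to measure its inefficiency. Let $C$ be a censoring time independent of $Y$, with survival function $G=\exp(-\Lambda_C)$. Let $D$ be the time of absorption, $N^C(s)=I(C\le s,\,C<D)$ and $M^C(s)=N^C(s)-\Lambda_C(C\wedge D\wedge s)$. For fixed $k$ and $t$, a prediction $\eta(s)$ of $I\{Y(t)=k\}$ from the history before $s$ gives the influence function
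\begin{equation}\label{eq:if}
 \frac{I\{C\ge D\wedge t,\,Y(t)=k\}}{G(D\wedge t)}-p_k(t)+\int_0^t\frac{\eta(s)}{G(s)}\dd M^C(s).
\end{equation}
Three predictions matter. The conditional probability $Q(s,t)$ of $Y(t)=k$ given the whole history yields the efficient influence function $\phi_Q$ \citep{maltzahn2026}. Its average $q_{jk}(s,t)=\pr\{Y(t)=k\mid Y(s-)=j\}$ yields the best current-state influence function $\phi_q$. The transition probability $P_{jk}(s,t)$ of the Markov process with the average transition rates of $Y$ yields the influence function $\phi_{\AJ}$ of $\widehat p_k(t)$. By Propositions~2--4 of \citet{mao2026},
\begin{equation}\label{eq:gap}
\begin{split}
 \var(\phi_{\AJ})-\var(\phi_q)&=\int_0^t E\big[\{P_{Y(s-),k}(s,t)-q_{Y(s-),k}(s,t)\}^2\big]\frac{\mathrm d\Lambda_C(s)}{G(s)},\\
 \var(\phi_q)-\var(\phi_Q)&=\int_0^t E\big[\{q_{Y(s-),k}(s,t)-Q(s,t)\}^2\big]\frac{\mathrm d\Lambda_C(s)}{G(s)}.
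\end{split}
\end{equation}

This leaves open whether the two losses are due to the estimator or to the data it uses. The Aalen--Johansen needs only the times and types of the transitions, pooled over subjects as in a life table or an unlinked register. It never asks which transitions belong to the same subject. The first loss might seem avoidable with such data, because the sum of $\phi_q$ over subjects is itself a function of the pooled counts.

We show that both losses are due to the data. The reason is that the counts of a non-Markov sample cannot be distinguished consistently from those of a Markov sample. This has three implications. First, the robustness of the Aalen--Johansen is shared by every procedure based on the counts. Second, $\var(\phi_{\AJ})$ is itself an efficiency bound, for estimators that use no linked records. Third, $\var(\phi_q)$ is the attainable bound when the linked records grow in number but form a vanishing fraction of the sample.

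The closest results we know of concern the broken sample problem, in which the two coordinates of a bivariate sample are observed without their pairing. \citet{bai2005} gave conditions under which dependence cannot then be detected consistently, and \citet{jiao2025} proved them necessary. \citet{han2024} obtained related contiguity results for permutation mixtures. These works bound the second moment of a permanent. Multistate paths have a random number of transitions and are coupled through their risk sets, and we argue instead from the partial likelihood factorization of \citet{cox1975}. We also draw on two established ideas: comparing point process laws through their compensators \citep{kabanov1986}, and taking the limit of a likelihood ratio between interacting and independent particles \citep{shiga1985}.

\section{Transition counts as Markov data}
\subsection{Observed data and the Markov surrogate}
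We work on $[0,\tau]$. Suppose that $Y$ has finitely many jumps, that its transitions have intensities, and that $C$ has a hazard with $G(\tau)>0$. Let $Z$ follow $Y$ until censoring and then move to an extra absorbing state $K+1$; an absorbed subject is not censored. We call the path of $Z$ the subject's record, and denote its law by $\PP$ and its history by $\mathcal F_t$. For a transition type $e=(j,l)$ of $Z$, let $N_e(t)$ count the transitions of that type, let $\alpha_e(t)$ be their intensity given $\mathcal F_{t-}$, and let $R_e(t)=I\{Z(t-)=j\}$. Define
\[
 \lambda_e(t)=E\{\alpha_e(t)\mid R_e(t)=1\},\qquad v_e(t)=\var\{\alpha_e(t)\mid R_e(t)=1\},
\]
both zero if $R_e(t)=0$ almost surely. The $\lambda_e$ are the partly conditional rates of \citet{pepe1993}. With $0/0=0$, our standing condition is
\begin{equation}\label{eq:cond}
 \Lambda_\bullet=\sum_e\int_0^\tau\lambda_e(t)\dd t<\infty,\qquad
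 J=\sum_e\int_0^\tau\frac{v_e(t)}{\lambda_e(t)}\dd t<\infty.
\end{equation}
Write $J(s,t)$ for the part of $J$ accumulated on $(s,t]$. A process is Markov when $J=0$, but we do not need $J$ to be small. If $\alpha_e\le c$, then $v_e\le c\lambda_e$. Hence \eqref{eq:cond} holds for bounded intensities, whatever their dependence on the history.

\begin{definition}
(i) The Markov surrogate $\PP^*$ is the law of the Markov process with initial distribution $\pi_j=\pr\{Z(0)=j\}$ and transition rates $\lambda_e$. (ii) For $n$ subjects indexed by $i$, the counts $\DD_n$ consist of the initial number in each state and the processes $\overline N_e=\sum_{i=1}^nN_{ei}$. Their law is $\LL_n$ for a random sample from $\PP$, and $\LL_n^*$ for one from $\PP^*$.
\end{definition}

The counts retain every transition time exactly and determine every risk set. They omit only the identities of the subjects. The occupation probabilities of $Z$ are the same under $\PP$ and $\PP^*$, because both solve the forward equation with the integrable rates $\lambda_e$. Censoring types have $v_e=0$, and the other types have the same $\lambda_e$ and $v_e$ for $Z$ as for $Y$. Thus $\PP^*$ is the Markov process with transition probabilities $P_{jk}(s,t)$, censored according to $G$. Theorems~\ref{thm:kl} and~\ref{thm:lr} do not use this structure, and hold for any finite-state process $Z$ satisfying \eqref{eq:cond}.

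\subsection{A finite-sample inequality}
For linked records, the Kullback--Leibler divergence between samples from $\PP$ and $\PP^*$ is proportional to $n$. For the counts it is bounded.

\begin{theorem}\label{thm:kl}
Under \eqref{eq:cond}, the following hold for every $n$.
\begin{itemize}
\item[(i)] $\KL(\LL_n\,\|\,\LL_n^*)\le J$. In particular, for every event $B$,
\begin{equation}\label{eq:transfer}
 \LL_n(B)\le\frac{J+\log2}{\log\{1/\LL_n^*(B)\}}.
\end{equation}
\item[(ii)] The numbers in each state at $s$, together with the pooled transitions in $(s,t]$, have laws under $\PP$ and $\PP^*$ within total variation distance $\{J(s,t)/2\}^{1/2}$.
\item[(iii)] If $\alpha_e\le c\lambda_e$ for all $e$, then $\LL_n(B)\le2^{1/4}\LL_n^*(B)^{1/(3+2c^2\Lambda_\bullet)}$ for every event $B$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
We give the idea here and the full argument in Appendix~A. Generate the counts from $\LL_n^*$, and then assign each transition to a subject with probability proportional to that subject's true intensity. The resulting law of the $n$ records has the same partial likelihood as the true law. The two differ only in the total intensity, which is $\nu\lambda_e$ in place of $\sum_i\alpha_{ei}$ when $\nu$ subjects are at risk. Divergence accrues at a rate no larger than the mean squared difference of these totals divided by $\nu\lambda_e$. The mean squared difference is $\nu v_e$, so $\nu$ cancels.
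\end{proof}

\subsection{Interpretation and implications}
By \eqref{eq:transfer}, a function of the counts that is $o_p(1)$ or $O_p(1)$ under $\PP^*$ is so under $\PP$. Take any theorem on consistency, a rate in probability or a stochastic expansion, proved for Markov data by any method. If the procedure uses only the counts and $\PP^*$ meets the hypotheses, the conclusion holds under $\PP$, with the target evaluated at $\PP^*$. The counts are sufficient for the Markov model, so this covers parametric, penalized and shape-constrained maximum likelihood and the contraction of posterior distributions. Covariates with finitely many values can be included in the state. For the Aalen--Johansen, the target under $\PP^*$ is $p_k(t)$ itself, which gives its known robustness.

Parts (ii) and (iii) transfer finite-sample statements. A confidence interval for $\lambda_e(t)$ from a kernel estimator \citep{ramlau1983} supported on a fixed window $(t-b,t+b]$ has coverage within $\{J(t-b,t+b)/2\}^{1/2}$ of its Markov coverage. Under (iii), an exponential tail bound for Markov data remains an exponential tail bound, with different constants.

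The condition $J<\infty$ cannot be weakened in the basic non-Markov example.

\begin{proposition}\label{prop:sharp}
Consider the illness--death model with transitions $0\to1$, $0\to2$ and $1\to2$, all subjects starting in $0$, and $\Lambda_\bullet<\infty$. Let $\alpha(t\mid s)$ be the hazard of death at $t$ after entry into state $1$ at $s$, and suppose that $\sup_s\int_s^\tau\alpha(t\mid s)\dd t<\infty$. If $J=\infty$, the total variation distance between $\LL_n$ and $\LL_n^*$ tends to one.
\end{proposition}

Appendix~B gives the proof. For example, take a constant $0\to1$ hazard and $\alpha(t\mid s)=\kappa(t-s)^{\kappa-1}$. Given state $1$ at $t$, the entry time has a density of exact order $1/t$ on $(0,t)$. Hence $\lambda_{12}(t)$ is of order $t^{\kappa-1}$, while $v_{12}(t)$ is $O(t^{2\kappa-2})$ for $\kappa>1/2$ and infinite otherwise. So $\LL_n$ is contiguous to $\LL_n^*$ if and only if $\kappa>1/2$. Particular estimators, the Aalen--Johansen among them, can remain valid beyond this threshold.

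\section{Asymptotic analysis}\label{sec:asymp}
Contiguity does not determine limiting distributions, which an efficiency analysis requires. For these we need the limit of the likelihood ratio.

Let $b_e(t)=E\{\alpha_e(t)\}=\lambda_e(t)E\{R_e(t)\}$, and write $\int h\dd\beta=\sum_e\int_0^\tau h_e(t)b_e(t)\dd t$. Let $\HH$ be the Hilbert space of pairs $g=(a,h)$, where $\sum_j\pi_ja_j=0$ and $h=\{h_e(t)\}$ is deterministic, with $\|g\|^2=\sum_j\pi_ja_j^2+\int h^2\dd\beta$. The scores of the Markov model are
\begin{equation}\label{eq:score}
 w(g)=a_{Z(0)}+\sum_e\int_0^\tau h_e(t)\{\mathrm dN_e(t)-R_e(t)\lambda_e(t)\dd t\}.
\end{equation}
They have mean zero under both laws, and variance $\|g\|^2$ under $\PP^*$. The normalized sum $W_n(g)=n^{-1/2}\sum_iw_i(g)$ is a function of the counts.

We also allow local changes in the true law. For a bounded function $\zeta$ of the record with mean zero, and $n^{1/2}\epsilon_n\to1$, let $\LL_{n,\zeta}$ be the law of the counts when each record has density $1+\epsilon_n\zeta$ with respect to $\PP$. Thus $\LL_{n,0}=\LL_n$.

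\begin{theorem}\label{thm:lr}
Under \eqref{eq:cond}, the following hold.
\begin{itemize}
\item[(i)] There is an orthonormal basis $g_1,g_2,\ldots$ of $\HH$ such that the $w(g_r)$ are uncorrelated under $\PP$, with variances $\sigma_r^2>0$ satisfying $\sum_r(\sigma_r^2-1-\log\sigma_r^2)\le J$. The space $\mathcal A=\{w(g):g\in\HH\}$ is closed in $L^2(\PP)$.
\item[(ii)] Let $X_n=\{W_n(g_r)\}_{r\ge1}$ and $\mu_r=E\{\zeta w(g_r)\}$, and let $X=(X^{(r)})_{r\ge1}$ have independent standard normal coordinates. Under $\LL_n^*$, in the product topology,
\begin{equation}\label{eq:lr}
 \left(X_n,\frac{\mathrm d\LL_{n,\zeta}}{\mathrm d\LL_n^*}\right)\rightsquigarrow\{X,\ell_\zeta(X)\},\qquad
 \ell_\zeta(x)=\prod_r\frac1{\sigma_r}\exp\left\{\frac{x_r^2}2-\frac{(x_r-\mu_r)^2}{2\sigma_r^2}\right\}.
\end{equation}
The product is positive with mean one, so $\LL_n$ and $\LL_n^*$ are mutually contiguous.
\item[(iii)] Let $\Pi$ be the projection onto $\mathcal A$ in $L^2(\PP)$. Under $\LL_n$,
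\[
 \log\frac{\mathrm d\LL_{n,\zeta}}{\mathrm d\LL_n}=n^{-1/2}\sum_{i=1}^n(\Pi\zeta)_i-\frac12E\{(\Pi\zeta)^2\}+o_p(1).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~C. The central limit theorem alone gives the limiting laws of $X_n$. The content of \eqref{eq:lr} is that no other feature of the counts, such as a coincidence among the exact transition times, carries further information.

Suppose that a statistic $T_n$ of the counts satisfies $(T_n,X_n)\rightsquigarrow(T,X)$ under $\PP^*$. By \eqref{eq:lr} and Le Cam's third lemma, it also converges under $\PP$, to the law with density $\ell_0(X)$ with respect to that of $(T,X)$. Therefore
\begin{equation}\label{eq:condlaw}
 \text{the limiting conditional law of $T$ given $X$ is the same under $\PP$ and $\PP^*$.}
\end{equation}
In the limit, a departure from the Markov assumption only multiplies the $r$th score by $\sigma_r$.

We apply this to the estimation of $p_k(t)$ for fixed $t\le\tau$. For bounded $g=(a,h)$, let $\PP^*_{n,g}$ be the Markov law with initial distribution $\pi_j(1+n^{-1/2}a_j)$ and rates $\lambda_e(1+n^{-1/2}h_e)$. Let $p_{n,g}$ be the probability of state $k$ at $t$ under this law when censoring is removed.

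\begin{definition}\label{def:reg}
An estimator $T_n$ is Markov regular if $n^{1/2}(T_n-p_{n,g})$ has a limiting distribution under $\PP^*_{n,g}$ that is the same for all bounded $g$.
\end{definition}

The perturbed censoring rate may depend on the current state, as the Markov theory of the Aalen--Johansen permits, and $\widehat p_k(t)$ is Markov regular. The definition places no restriction on the behaviour of $T_n$ at any non-Markov law.

\begin{theorem}\label{thm:conv}
Suppose that \eqref{eq:cond} holds and that $T_n$ is a Markov regular function of the counts. Under the true law $\PP$,
\[
 n^{1/2}\{T_n-p_k(t)\}\rightsquigarrow N\{0,\var(\phi_{\AJ})\}+\Delta,
\]
where $\Delta$ is independent of the normal term. The law of $\Delta$ is the limiting law of $n^{1/2}\{T_n-\widehat p_k(t)\}$ under both $\PP$ and $\PP^*$.
\end{theorem}

Appendix~D gives the proof. The Aalen--Johansen is thus efficient in this class at every law satisfying \eqref{eq:cond}, however poorly $P_{jk}$ approximates $q_{jk}$.

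Some requirement such as Definition~\ref{def:reg} is needed. In the illness--death model, let a subject start in state $0$ or $1$ with equal probability, and let censoring occur only before time $1$ and transitions only after it. Subjects starting in $1$ never die. Those starting in $0$ move to $1$ at rate one and then die at rate $\mu$. If $u(s)\le1/\mu$ is the probability that one of the latter is in state $1$ at $s$, then $\lambda_{12}=\mu u/(1+u)$, so $\int_0^t\lambda_{12}\dd s\to1$ as $t,\mu\to\infty$. For $s<1$, it follows that $P_{12}(s,t)\to1-e^{-1}$ and $P_{02}(s,t)\to e^{-1}$, whereas $q_{12}(s,t)=0$ and $q_{02}(s,t)\to1$. For the probability of death, \eqref{eq:if} gives
\[
 \var(\phi_{\AJ})\to\tfrac14+\{G(1)^{-1}-1\}(1-e^{-1})^2 .
\]
The Kaplan--Meier estimator is here the proportion dead among the uncensored, and has $0.25$ in place of $(1-e^{-1})^2\approx0.40$. It uses only the counts and is more precise, but it is biased under state-dependent censoring.

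The example also shows that the counts cannot supply a standard error. Under $\PP^*$, the factor $0.40$ becomes $e^{-1}(1-e^{-1})\approx0.23$. By \eqref{eq:transfer}, every count-based variance estimator that is consistent under $\PP^*$ has this wrong limit under $\PP$.

\section{Augmentation from a few linked records}\label{sec:link}
Now suppose that we observe the counts of all $n$ subjects and the records of the first $m=m_n$. A few such records suffice to correct the Markov prediction.

Let $m'=\min(m,\lfloor n^{1/2}\rfloor)$. From the first $m'$ records alone, compute the Aalen--Johansen transition matrix $\check P(s,t)$ and the Kaplan--Meier estimator $\check G$ of $G$, the latter bounded below by $1/m'$. With $\check\omega_i=I(C_i\ge D_i\wedge t)/\check G(D_i\wedge t)$, put
\[
 \check q_{jk}(s,t)=\frac{\sum_{i\le m'}\check\omega_iI\{Y_i(s-)=j,\,Y_i(t)=k\}}{\sum_{i\le m'}\check\omega_iI\{Y_i(s-)=j\}},\qquad
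 \check\delta_j(s)=\frac{\check q_{jk}(s,t)-\check P_{jk}(s,t)}{\check G(s)}.
\]
Let $\bar\delta(s)$ be the average of $\check\delta_{Y_i(s-)}(s)$ over the subjects $i>m'$ with $C_i\wedge D_i\ge s$, and define
\begin{equation}\label{eq:aug}
 \widetilde p_k(t)=\widehat p_k(t)+n^{-1}\sum_{i>m'}\int_0^t\{\check\delta_{Y_i(s-)}(s)-\bar\delta(s)\}\dd N_i^C(s).
\end{equation}
The subjects $i>m'$ enter only through their counts.

For the lower bound we use ordinary regularity in the nonparametric model. Give the path of $Y$ the density $1+n^{-1/2}\zeta^Y$ with respect to its true law, where $\zeta^Y$ is bounded with mean zero, and keep $G$ fixed. We call $T_n$ regular at $\PP$ if its error, multiplied by $n^{1/2}$, has the same limiting distribution along all such sequences.

\begin{theorem}\label{thm:link}
Suppose that \eqref{eq:cond} holds, and let $T_n$ be a function of the counts and the first $m$ records.
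\begin{itemize}
\item[(i)] Let $m$ be bounded. If $T_n$ is efficient under $\PP^*$, that is, $T_n-\widehat p_k(t)=o_p(n^{-1/2})$ under $\PP^*$, then $T_n$ has influence function $\phi_{\AJ}$ under $\PP$.
\item[(ii)] Let $m\to\infty$. Then $\widetilde p_k(t)$ has influence function $\phi_q$ under $\PP$. It is regular at $\PP$, Markov regular and efficient under $\PP^*$.
\item[(iii)] Let $m=o(n)$. If $T_n$ is regular at $\PP$, then the limit of $n^{1/2}\{T_n-p_k(t)\}$ is distributed as $N\{0,\var(\phi_q)\}$ plus an independent variable.
\end{itemize}
\end{theorem}

The proof is in Appendix~E, and Table~\ref{tab:bounds} summarizes the result. The first loss in \eqref{eq:gap} is the cost of being unable to estimate $q_{jk}$. It disappears as soon as the number of linked records diverges. The second is a loss of information, and none of it is recovered while the linked fraction tends to zero. We do not treat a fixed linked fraction strictly between zero and one.

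\begin{table}[!htbp]
\centering
\caption{Efficiency bounds under $\PP$ for estimators that are regular at $\PP$ and efficient under $\PP^*$}
\label{tab:bounds}
\medskip
\begin{tabular}{lll}
\toprule
Linked records & Bound & Source\\
\midrule
$m$ bounded & $\var(\phi_{\AJ})$ & Theorem~\ref{thm:link}(i); attained by $\widehat p_k(t)$\\
$m\to\infty$, $m=o(n)$ & $\var(\phi_q)$ & Theorem~\ref{thm:link}(iii); attained by $\widetilde p_k(t)$\\
$m=n$ & $\var(\phi_Q)$ & \citet{maltzahn2026}\\
\bottomrule
\end{tabular}
\end{table}

With $m=0$, the proof of (iii) identifies $\var(\phi_q)$ as the local information bound for the counts. By (i), no regular estimator attains this bound at both $\PP$ and $\PP^*$ unless $\phi_q=\phi_{\AJ}$. Unattainable information bounds are known from \citet{ritov1990}, where the nuisance functions are too rough to estimate well. Here the obstruction involves only two laws, so smoothness assumptions that both satisfy cannot remove it.

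\begin{thebibliography}{99}
\small
\bibitem[Aalen and Johansen(1978)]{aalen1978} O.~O. Aalen and S.~Johansen. An empirical transition matrix for non-homogeneous Markov chains based on censored observations. \emph{Scand. J. Statist.}, 5:141--150, 1978.
\bibitem[Andersen et~al.(1993)]{andersen1993} P.~K. Andersen, \O.~Borgan, R.~D. Gill, and N.~Keiding. \emph{Statistical Models Based on Counting Processes}. Springer, 1993.
\bibitem[Bai and Hsing(2005)]{bai2005} Z.~Bai and T.~Hsing. The broken sample problem. \emph{Probab. Theory Related Fields}, 131:528--552, 2005.
\bibitem[Bladt and Furrer(2023)]{bladt2023} M.~Bladt and C.~Furrer. Conditional Aalen--Johansen estimation. arXiv:2303.02119, 2023.
\bibitem[Bogachev(1998)]{bogachev1998} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem[Cox(1975)]{cox1975} D.~R. Cox. Partial likelihood. \emph{Biometrika}, 62:269--276, 1975.
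\bibitem[Datta and Satten(2001)]{datta2001} S.~Datta and G.~A. Satten. Validity of the Aalen--Johansen estimators of stage occupation probabilities and Nelson--Aalen estimators of integrated transition hazards for non-Markov models. \emph{Statist. Probab. Lett.}, 55:403--411, 2001.
\bibitem[Glidden(2002)]{glidden2002} D.~V. Glidden. Robust inference for event probabilities with non-Markov event data. \emph{Biometrics}, 58:361--368, 2002.
\bibitem[H\'ajek(1970)]{hajek1970} J.~H\'ajek. A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete}, 14:323--330, 1970.
\bibitem[Hall and Heyde(1980)]{hall1980} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem[Han and Niles-Weed(2024)]{han2024} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
\bibitem[Jacod(1975)]{jacod1975} J.~Jacod. Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete}, 31:235--253, 1975.
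\bibitem[Jiao et~al.(2025)]{jiao2025} S.~Jiao, Y.~Wu, and J.~Xu. The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.
\bibitem[Kabanov et~al.(1986)]{kabanov1986} Yu.~M. Kabanov, R.~Sh. Liptser, and A.~N. Shiryaev. On the variation distance for probability measures defined on a filtered space. \emph{Probab. Theory Related Fields}, 71:19--35, 1986.
\bibitem[Maltzahn et~al.(2026)]{maltzahn2026} N.~N. Maltzahn, G.~D. Luk\'ats, and K.~R{\o}ysland. Robust estimation of occupation probabilities for coarsened multistate processes. arXiv:2606.27952, 2026.
\bibitem[Mao(2026)]{mao2026} L.~Mao. Aalen--Johansen as an augmented IPCW estimator. arXiv:2611.32026, 2026.
\bibitem[Nie{\ss}l et~al.(2023)]{niessl2023} A.~Nie{\ss}l, A.~Allignol, J.~Beyersmann, and C.~Mueller. Statistical inference for state occupation and transition probabilities in non-Markov multi-state models subject to both random left-truncation and right-censoring. \emph{Econom. Stat.}, 25:110--124, 2023.
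\bibitem[Overgaard(2019)]{overgaard2019} M.~Overgaard. State occupation probabilities in non-Markov models. arXiv:1905.13499, 2019.
\bibitem[Pepe and Cai(1993)]{pepe1993} M.~S. Pepe and J.~Cai. Some graphical displays and marginal regression analyses for recurrent failure times and time dependent covariates. \emph{J. Amer. Statist. Assoc.}, 88:811--820, 1993.
\bibitem[Ramlau-Hansen(1983)]{ramlau1983} H.~Ramlau-Hansen. Smoothing counting process intensities by means of kernel functions. \emph{Ann. Statist.}, 11:453--466, 1983.
\bibitem[Ritov and Bickel(1990)]{ritov1990} Y.~Ritov and P.~J. Bickel. Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.}, 18:925--938, 1990.
\bibitem[Shiga and Tanaka(1985)]{shiga1985} T.~Shiga and H.~Tanaka. Central limit theorem for a system of Markovian particles with mean field interactions. \emph{Z. Wahrsch. Verw. Gebiete}, 69:439--459, 1985.
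\bibitem[van~der Vaart and Wellner(1996)]{vdvw1996} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\theHequation}{A\arabic{equation}}
\begin{center}
{\Large\bfseries Appendix}
\end{center}

\section{Proof of Theorem~1}
Fix versions of the $\alpha_e$ that are finite, nonnegative and predictable on the space of all records, and that vanish when $R_e\lambda_e=0$. After a change on a null set of times, $\lambda_e$ and $v_e$ are finite everywhere. Let
\[
 A_e=\sum_{i=1}^n\alpha_{ei},\qquad \nu_e=\sum_{i=1}^nR_{ei},\qquad B_e=\nu_e\lambda_e,\qquad \rho_e=(A_e-B_e)/B_e .
\]
Given which subjects are at risk at $t$, their intensities are independent and identically distributed, with mean $\lambda_e(t)$ and variance $v_e(t)$. Hence
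\begin{equation}\label{eq:key}
 E\{B_e(t)\rho_e(t)^2\}=\pr\{\nu_e(t)>0\}\,v_e(t)/\lambda_e(t)\le v_e(t)/\lambda_e(t).
\end{equation}

We define an auxiliary law $\widetilde\PP_n$ of $n$ records. Draw the initial states independently from $\pi$. Given their totals, draw the counts from $\LL_n^*$, under which $\overline N_e$ has intensity $B_e$. Then go through the transitions in time order. Assign one of type $e$ at $t$ to subject $i$ with probability $\varpi_{ei}(t)=\alpha_{ei}(t)/A_e(t)$, computed from the records built so far. If $A_e(t)=0$, use $\varpi_{ei}=R_{ei}/\nu_e$. By construction, the counts have law $\LL_n^*$ under $\widetilde\PP_n$.

Describe the $n$ records by their initial states and the ordered list of triples $(t_l,e_l,i_l)$ of time, type and subject. By the likelihood formula for point processes \citep{jacod1975}, the densities of $\PP^n$ and $\widetilde\PP_n$ are $\prod_i\pi_{Z_i(0)}$ multiplied, respectively, by
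\[
 \prod_lA_{e_l}(t_l)\varpi_{e_li_l}(t_l)\exp\Big(-\sum_e\int A_e\dd t\Big),\qquad
 \prod_lB_{e_l}(t_l)\varpi_{e_li_l}(t_l)\exp\Big(-\sum_e\int B_e\dd t\Big).
\]
The second is positive whenever the first is, so $L_n=\mathrm d\PP^n/\mathrm d\widetilde\PP_n$ exists. The assignment probabilities cancel. With $\overline M_e=\overline N_e-\int A_e\dd t$ and $\psi(\rho)=(1+\rho)\log(1+\rho)-\rho$, we have, under $\PP^n$,
\begin{equation}\label{eq:logL}
\begin{split}
 \log L_n&=\sum_e\int\log(1+\rho_e)\dd\overline N_e-\sum_e\int B_e\rho_e\dd t\\
 &=\sum_e\int\log(1+\rho_e)\dd\overline M_e+\sum_e\int B_e\psi(\rho_e)\dd t,
\end{split}
\end{equation}
where the logarithm is set to zero when $A_e=0$. For $\rho\ge-1$,
\begin{equation}\label{eq:elem}
 0\le\psi(\rho)\le\rho^2,\qquad(1+\rho)\log^2(1+\rho)\le\rho^2.
\end{equation}
By \eqref{eq:key} and \eqref{eq:elem}, the martingale term in \eqref{eq:logL} is square-integrable and $E(\log L_n)\le J$. Passing to the counts cannot increase the divergence, which proves the first claim of (i). Passing further to the indicator of $B$ gives $\LL_n(B)\log\{1/\LL_n^*(B)\}-\log2\le J$, which is \eqref{eq:transfer}.

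For (ii), apply (i) to the process $Z$ restricted to $[s,t]$. Its intensities in its own history are conditional expectations of the $\alpha_e$, so it has the same $\lambda_e$ and no larger $v_e$. Its surrogate is the restriction of $\PP^*$, because $Z(s)$ has the same law under $\PP$ and $\PP^*$. Pinsker's inequality gives the bound.

For (iii), let $\gamma=1/(1+c^2\Lambda_\bullet)$. The variable
\[
 \mathcal E_n=\exp\Big[\gamma\sum_e\int\log(1+\rho_e)\dd\overline N_e-\sum_e\int A_e\{(1+\rho_e)^\gamma-1\}\dd t\Big]
\]
is the terminal value of a nonnegative local martingale starting at one, so $E(\mathcal E_n)\le1$. Since $(1+\rho)^\gamma-1\le\gamma\rho$, we have $L_n^\gamma\le\mathcal E_n\exp(\gamma\sum_e\int B_e\rho_e^2\dd t)$. Apply the Cauchy--Schwarz inequality, and then Jensen's inequality for the probability measure $\lambda_e(t)\dd t/\Lambda_\bullet$, to obtain
\[
 \{E(L_n^{\gamma/2})\}^2\le\sup_{e,t}E\exp\{\gamma\Lambda_\bullet\nu_e(t)\rho_e(t)^2\}.
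\]
Given the risk set, $\rho_e$ is an average of $\nu_e$ independent centred variables with range at most $c$. By Hoeffding's lemma, $\nu_e^{1/2}\rho_e$ is sub-Gaussian with variance factor $c^2/4$. The right-hand side is therefore at most $(1-\gamma\Lambda_\bullet c^2/2)^{-1/2}\le2^{1/2}$. H\"older's inequality under $\widetilde\PP_n$ now gives
\[
 \LL_n(B)\le\{E(L_n^{\gamma/2})\}^{2/(2+\gamma)}\LL_n^*(B)^{\gamma/(2+\gamma)},
\]
and $\gamma/(2+\gamma)=1/(3+2c^2\Lambda_\bullet)$.

\section{Proof of Proposition~1}
Like \citet{jiao2025}, we separate the laws by the Gaussian limits of histograms. For $s<t$, let $H(t\mid s)=\{G(t)/G(s)\}\exp\{-\int_s^t\alpha(u\mid s)\dd u\}$, the probability of remaining under observation in state $1$. It lies between a positive constant and one. Let
\[
 F(s,t)=I(s<t)H(t\mid s)\{\alpha(t\mid s)-\lambda_{12}(t)\}/b_{12}(t),
\]
and let $\beta_1$ and $\beta_2$ be the finite measures with densities $b_{01}$ and $b_{12}$. Then $F$ is $\beta_1\otimes\beta_2$-integrable, and $\int F(s,t)\dd\beta_1(s)=0$ by the definition of $\lambda_{12}$. Only the $1\to2$ transition contributes to $J$, and $J=\iint_{s<t}(F^2/H)\dd\beta_1\dd\beta_2$. Hence $J=\infty$ implies $F\notin L^2(\beta_1\otimes\beta_2)$.

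Orthonormalize the indicators of dyadic intervals, level by level, to obtain bases $(\varphi_r)_{r\ge0}$ of $L^2(\beta_1)$ and $(\chi_l)_{l\ge0}$ of $L^2(\beta_2)$, with $\varphi_0$ constant. Put $F_{rl}=\iint\varphi_r\chi_lF\dd\beta_1\dd\beta_2$, so that $F_{0l}=0$. If $\sum F_{rl}^2$ were finite, the averages of $F$ over dyadic squares would be bounded in $L^2$. They converge to $F$ almost everywhere, so Fatou's lemma would give $F\in L^2$. Thus $\sum_{r\ge1,l}F_{rl}^2=\infty$.

The variables $\int\varphi_r\dd N_{01}$ $(r\ge1)$ and $\int\chi_l(\mathrm dN_{12}-R_{12}\lambda_{12}\dd t)$ are bounded and centred under both laws. Under $\PP^*$ they are orthonormal. Under $\PP$, conditioning on the entry time shows that their cross-covariances are $F_{rl}$. Their normalized sums are functions of the counts and converge to centred Gaussian sequences. By the Feldman--H\'ajek theorem \citep{bogachev1998}, a centred Gaussian sequence is singular to the standard one unless its covariance matrix differs from the identity by a square-summable array. The two limits are therefore singular. For every $\epsilon>0$, some continuous $[0,1]$-valued function of finitely many coordinates then has means differing by at least $1-\epsilon$ under the two limits. This proves the claim.

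\section{Proof of Theorem~2}
Let $L_0^2$ be the space of centred functions in $L^2(\PP)$, and let $\GG_nf=n^{-1/2}\sum_if_i$ for $f\in L_0^2$. Put $M_e=N_e-\int\alpha_e\dd t$, $M(u)=\sum_e\int u_e\dd M_e$ for predictable $u$, and
\[
 x_e(t)=\{\alpha_e(t)-R_e(t)\lambda_e(t)\}/b_e(t).
\]
The process $x$ is predictable and centred, with $E\int x^2\dd\beta=J$. Moreover,
\begin{equation}\label{eq:wdec}
 w(g)=a_{Z(0)}+M(h)+\int hx\dd\beta,\qquad E\{w(g)^2\}\le(1+J^{1/2})^2\|g\|^2 .
\end{equation}
The likelihood ratio of the counts is the conditional mean, under $\widetilde\PP_n$, of that of the records. We approximate the latter by a function of finitely many normalized sums. We then split each sum into a function of the counts and a part asymptotically independent of them, and integrate out the second part.

\subsection{The likelihood ratio of the records}
Let $\GG$ be the centred Gaussian process on $L_0^2$ with covariance $E(ff')$, and let $\mathcal G_t$ be generated by the $\GG f$ with $f$ measurable with respect to $\mathcal F_t$. The processes $V_e(t)=\GG M_e(t)$ are independent continuous $\mathcal G_t$-martingales with variations $\int b_e\dd t$. Centred predictable step processes approximate $x$ in $L^2(\PP\otimes\beta)$, so $\xi_e(t)=\GG x_e(t)$ has a predictable version, with $E\int\xi^2\dd\beta=J$. Define
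\[
 \log L=\sum_e\int\xi_e\dd V_e+\frac12\int\xi^2\dd\beta .
\]

Fix $\epsilon>0$. Choose a finite partition $(s_l)$ of $[0,\tau]$, functions $f_{el}\in L_0^2$ measurable with respect to $\mathcal F_{s_{l-1}}$, and a constant $c$, so that $E\int(\xi-\theta)^2\dd\beta\le\epsilon^2$. Here $\theta_e(t)$ is $\GG f_{el}$ truncated to $[-c,c]$ for $t\in(s_{l-1},s_l]$. Define the predictable process $\theta_n$ in the same way from $\GG_n$, and let
\[
 S_n=n^{-1/2}\sum_e\int\theta_{ne}\dd\overline M_e+\frac12\int\theta_n^2\dd\beta .
\]
This is a fixed continuous function of the $\GG_nf_{el}$ and $\GG_nM_e(s_l)$. Under $\PP^n$ it converges in distribution to the corresponding function $S$ of $\GG$.

Fix $e$ and $t$ with $b_e(t)>0$, and suppress them. Both $A/n$ and $B/n$ tend to $b$ in mean, and $n^{1/2}\rho=\GG_nx+o_p(1)$. Hence
\begin{gather*}
 A\{\log(1+\rho)-n^{-1/2}\theta_n\}^2\rightsquigarrow b(\xi-\theta)^2,\\
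 |B\psi(\rho)-b\theta_n^2/2|\rightsquigarrow b|\xi^2-\theta^2|/2,\qquad B\psi(\rho)\rightsquigarrow b\xi^2/2 .
\end{gather*}
By \eqref{eq:elem}, each left-hand side is at most $2B\rho^2+2c^2(A/n+b)$. This bound is uniformly integrable in $n$. Indeed, given the risk set, $\lambda B\rho^2$ is the square of a normalized sum of independent copies of one centred square-integrable variable. The means therefore converge. By \eqref{eq:key}, they are dominated by the integrable function $2v/\lambda+4c^2b$. Integrating over $t$ and using the martingale isometry in \eqref{eq:logL}, we find
\begin{equation}\label{eq:approx}
 \limsup_nE|\log L_n-S_n|\le\epsilon+\epsilon(2J^{1/2}+\epsilon)/2,\qquad E(\log L_n)\to J/2 .
\end{equation}
The first bound also holds for $E|\log L-S|$. Since $\epsilon$ is arbitrary, $\log L_n\rightsquigarrow\log L$ under $\PP^n$.

Next we show that $E(1/L)=1$. Split $[0,\tau]$ into finitely many intervals, each contributing at most $1/2$ to $J$. On each, $\int\xi^2\dd\beta$ is a combination of $\chi_1^2$ variables with nonnegative weights summing to at most $1/2$. Jensen's inequality gives $E\exp(\frac12\int\xi^2\dd\beta)\le2^{1/2}$ there. Novikov's criterion, applied to the intervals in turn, shows that $1/L$ has mean one. By Le Cam's first lemma,
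\begin{equation}\label{eq:contig}
 \PP^n\text{ and }\widetilde\PP_n\text{ are mutually contiguous.}
\end{equation}

\subsection{The covariance of the Markov scores}
By \eqref{eq:wdec}, $E\{w(g)w(g')\}=\langle\Gamma g,g'\rangle$ for a bounded self-adjoint operator $\Gamma$ on $\HH$. Let $\gamma_1,\ldots,\gamma_d$ be the eigenvalues of its compression to a $d$-dimensional subspace. The values of $W_n$ at the corresponding orthonormal eigenvectors converge to independent $N(0,\gamma_r)$ variables under $\LL_n$, and to independent standard normal variables under $\LL_n^*$. The divergence is lower semicontinuous under weak convergence, so \eqref{eq:approx} gives
\begin{equation}\label{eq:eig}
 \sum_{r=1}^d(\gamma_r-1-\log\gamma_r)\le2\liminf_n\KL(\LL_n\,\|\,\LL_n^*)\le J.
\end{equation}
As the $\gamma_r$ are at most $\|\Gamma\|$, this bounds $\sum_r(\gamma_r-1)^2$ uniformly over subspaces. Thus $\Gamma-I$ is Hilbert--Schmidt, and $\Gamma$ has an orthonormal eigenbasis $(g_r)$ with eigenvalues $\sigma_r^2$. Applying \eqref{eq:eig} to this basis gives the inequality in (i). It follows that the $\sigma_r$ are bounded away from zero, so $\mathcal A$ is closed.

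\subsection{A decomposition of the functions of a record}
Let $\mathcal U$ be the space of bounded predictable $u$ with $E\{u_e(t)\alpha_e(t)\}=0$ for all $e$ and almost all $t$. We claim that
\begin{equation}\label{eq:dense}
 \{w(g)+M(u):g\in\HH,\,u\in\mathcal U\}\text{ is dense in }L_0^2.
\end{equation}
Let $f\in L_0^2$ be orthogonal to this set. It is orthogonal to every function of $Z(0)$. The martingale representation theorem \citep{jacod1975} then gives $f=M(z)$ for a predictable $z$ with $\sum_eE\int z_e^2\alpha_e\dd t<\infty$. For any predictable $u$, write $\bar u_e(t)=E\{u_e(t)\alpha_e(t)\}/b_e(t)$. If $u$ is bounded, then $u-\bar u\in\mathcal U$, so
\[
 0=\sum_eE\int z_e(u_e-\bar u_e)\alpha_e\dd t=\sum_eE\int(z_e-\bar z_e)u_e\alpha_e\dd t .
\]
Hence $f=M(\bar z)$, where $\bar z\in L^2(\beta)$ is deterministic. By \eqref{eq:wdec}, orthogonality to every $w(0,h)$ means that $\bar z_e(t)=-E\{fx_e(t)\}$ almost everywhere with respect to $\beta$. Here $f$ may be replaced by $E(f\mid\mathcal F_t)$, whose second moment is $F(t)=\int_{[0,t]}\bar z^2\dd\beta$. The Cauchy--Schwarz inequality gives
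\[
 F(t)\le\int_0^tF(s)\sum_e\frac{v_e(s)}{\lambda_e(s)}\dd s .
\]
Since $J<\infty$, Gronwall's inequality yields $F=0$. So $f=0$, which proves \eqref{eq:dense}.

\subsection{The assignments are asymptotically independent of the counts}
For $u\in\mathcal U$, let $\widehat u_e=\sum_i\varpi_{ei}u_{ei}$ and $s_e^2=\sum_i\varpi_{ei}(u_{ei}-\widehat u_e)^2$, and define
\[
 U_n(u)=n^{-1/2}\sum_{e,i}\int(u_{ei}-\widehat u_e)\dd N_{ei},\qquad
 \Omega_n=n^{-1}\sum_e\int s_e^2\dd\overline N_e .
\]
Work first under $\PP^n$. By the law of large numbers, $\widehat u_e(t)\to0$ in probability for $\beta$-almost all $(e,t)$. Since $\widehat u_e$ is bounded and $A_e(t)/n\to b_e(t)$ in mean, dominated convergence gives $n^{-1}\sum_eE\int\widehat u_e^2A_e\dd t\to0$. The compensator of $U_n(u)$ is zero, so
\begin{equation}\label{eq:U}
 U_n(u)=\GG_nM(u)-n^{-1/2}\sum_e\int\widehat u_e\dd\overline M_e=\GG_nM(u)+o_p(1).
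\end{equation}
Also, $\Omega_n$ differs by a martingale of variance $O(1/n)$ from $n^{-1}\sum_e\int(\sum_iu_{ei}^2\alpha_{ei}-\widehat u_e^2A_e)\dd t$. Hence $\Omega_n\to\Omega=E\{M(u)^2\}$ in probability. By \eqref{eq:contig}, the same is true under $\widetilde\PP_n$.

Now work under $\widetilde\PP_n$, with expectation $\widetilde E$, and condition on the counts over all of $[0,\tau]$. The transitions are then assigned one at a time, and $U_n(u)$ is the terminal value of a martingale indexed by these assignments. Its increments are at most $2n^{-1/2}\sup|u|$, and its conditional variances sum to $\Omega_n$.

We use the martingale central limit theorem \citep[Corollary~3.1]{hall1980} in the following equivalent form. For each $\epsilon>0$ there is a $\delta>0$ such that any centred martingale with increments at most $\delta$, whose conditional variances sum to within $\delta$ of $\Omega$ with probability at least $1-\delta$, has a terminal value $U$ with $|Ee^{\ii U}-e^{-\Omega/2}|\le\epsilon$. Since $\widetilde\PP_n(|\Omega_n-\Omega|>\delta\mid\DD_n)\to0$ in probability,
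\begin{equation}\label{eq:quench}
 \widetilde E[\exp\{\ii U_n(u)\}\mid\DD_n]\to\exp[-E\{M(u)^2\}/2]\quad\text{in probability under }\widetilde\PP_n.
\end{equation}

\subsection{The likelihood ratio of the counts}
Let $L_{n,\zeta}=L_n\prod_i(1+\epsilon_n\zeta_i)$ and $\ell_{n,\zeta}=\mathrm d\LL_{n,\zeta}/\mathrm d\LL_n^*=\widetilde E(L_{n,\zeta}\mid\DD_n)$. Under $\PP^n$, the product equals $\exp\{\GG_n\zeta-E(\zeta^2)/2+o_p(1)\}$. So the perturbed law of the records is contiguous to $\PP^n$, and $L_{n,\zeta}$ is tight under it. Equivalently, $L_{n,\zeta}$ is uniformly integrable under $\widetilde\PP_n$, and hence so is $\ell_{n,\zeta}$.

By \eqref{eq:approx}, for every $\delta>0$ there is a continuous function of finitely many $\GG_nf$ that is within $\delta$ of $L_{n,\zeta}$ with limiting $\PP^n$-probability at least $1-\delta$. By \eqref{eq:dense}, \eqref{eq:U} and uniform continuity on compact sets, its arguments may be taken to be $X_n^d$, the first $d$ coordinates of $X_n$, and a finite vector $U_n=\{U_n(u_l)\}_l$. By \eqref{eq:contig}, the exceptional event also has small limiting $\widetilde\PP_n$-probability when $\delta$ is small. Given $\epsilon>0$, first choose a truncation level by uniform integrability and then choose $\delta$. This gives a bounded continuous $\Phi$ with
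\[
 \limsup_n\widetilde E|L_{n,\zeta}-\Phi(X_n^d,U_n)|\le\epsilon .
\]

Let $U$ be centred normal with covariances $E\{M(u_l)M(u_{l'})\}$, and put $\Psi(y)=E\Phi(y,U)$. Let $F_n$ be the sign of $\ell_{n,\zeta}-\Psi(X_n^d)$, which is a function of the counts. By \eqref{eq:quench} and linearity in $u$, in every subsequential limit of $(F_n,X_n^d,U_n)$ the last component is distributed as $U$ and is independent of the first two. Hence $\widetilde E[F_n\{\Phi(X_n^d,U_n)-\Psi(X_n^d)\}]\to0$, and
\begin{equation}\label{eq:meas}
 \limsup_n\widetilde E|\ell_{n,\zeta}-\Psi(X_n^d)|=\limsup_n\widetilde E[F_n\{L_{n,\zeta}-\Psi(X_n^d)\}]\le\epsilon .
\end{equation}

Let $(X,\ell)$ be a subsequential limit of $(X_n,\ell_{n,\zeta})$ under $\LL_n^*$. By \eqref{eq:meas} and Fatou's lemma, $\ell$ is a limit in mean of functions of $X$, so it is a function of $X$. Under $\LL_{n,\zeta}$, the third lemma shows that $X_n$ converges to $\bigotimes_rN(\mu_r,\sigma_r^2)$. By uniform integrability, $\ell$ is the density of this law with respect to $\bigotimes_rN(0,1)$. We have $\sum_r(\sigma_r^2-1)^2<\infty$ by (i), and $\sum_r\mu_r^2/\sigma_r^2\le E(\zeta^2)$ by Bessel's inequality. Kakutani's theorem then shows that the two product laws are equivalent, with density $\ell_\zeta$. This proves (ii).

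The limits of $\ell_{n,\zeta}$ and $\ell_{n,0}$ are both functions of $X$, so their convergence is joint. By the third lemma, under $\LL_n$ and jointly with $X_n$,
\[
 \log(\ell_{n,\zeta}/\ell_{n,0})\rightsquigarrow\sum_r\frac{\mu_r\widetilde X^{(r)}}{\sigma_r^2}-\frac12\sum_r\frac{\mu_r^2}{\sigma_r^2},
\]
where $\widetilde X$ is the limit of $X_n$ under $\LL_n$. Since $\Pi\zeta=\sum_r\mu_r\sigma_r^{-2}w(g_r)$ in $L^2(\PP)$, the variable $\GG_n\Pi\zeta-E\{(\Pi\zeta)^2\}/2$ converges jointly with $X_n$ to the same function of $\widetilde X$. The difference of the two sequences therefore tends to zero in probability, which proves (iii).

\section{Proof of Theorem~3}
We first write $\phi_{\AJ}$ as a Markov score. Let $g_0=(a,h)$, where
\[
 a_j=P_{jk}(0,t)-p_k(t),\qquad h_{jl}(s)=I(s\le t)\{P_{lk}(s,t)-P_{jk}(s,t)\}/G(s)\quad(l\le K),
\]
and $h_e=0$ for censoring types. This element is bounded. Put $\eta(s)=P_{Y(s),k}(s,t)$ and $\omega(s)=1-\int_0^sG^{-1}\dd M^C$. Almost surely, $\omega(s)=I(C>D\wedge s)/G(D\wedge s)$, and $\omega$ and $\eta$ have no common jumps. The backward equation for $P$ gives
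\[
 \int_0^t\omega(s-)\dd\eta(s)=\sum_e\int h_e(\mathrm dN_e-R_e\lambda_e\dd s).
\]
Since $\eta(t)=I\{Y(t)=k\}$, integration by parts for $\omega\eta$ turns \eqref{eq:if} into
\begin{equation}\label{eq:ajw}
 \phi_{\AJ}=w(g_0).
\end{equation}
By Proposition~2 of \citet{mao2026}, $n^{1/2}\{\widehat p_k(t)-p_k(t)\}=W_n(g_0)+o_p(1)$ under both $\PP$ and $\PP^*$.

For bounded $g$, Duhamel's formula for the product integral gives $n^{1/2}\{p_{n,g}-p_k(t)\}\to\langle g_0,g\rangle$, because $b_{jl}=Gp_j\lambda_{jl}$ almost everywhere. A Taylor expansion shows that the log likelihood ratio of a sample from $\PP^*_{n,g}$ to one from $\PP^*$ is $W_n(g)-\|g\|^2/2+o_p(1)$. By the third lemma, $\widehat p_k(t)$ is Markov regular.

We now follow Bickel's characteristic function proof of the theorem of \citet{hajek1970}, keeping track of the scores. Let $\Delta_n=n^{1/2}\{T_n-\widehat p_k(t)\}$, which is tight under $\PP^*$. Let $(\Delta,X)$ be a subsequential limit of $(\Delta_n,X_n)$. Along the subsequence, $W_n(g)$ converges jointly with them to $W(g)=\sum_r\langle g,g_r\rangle X^{(r)}$. By regularity and the third lemma, for real $y$ and bounded $g'$,
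\[
 E\exp\big[\ii y\{\Delta+W(g_0)-\langle g_0,g'\rangle\}+W(g')-\langle g',g'\rangle/2\big]=\varphi(y),
\]
where $\varphi$ is the characteristic function of the common limit in Definition~\ref{def:reg}. With $g'=z_1g+z_2g_0$, the left-hand side extends to an entire function of $(z_1,z_2)$, which must be constant. Taking $(z_1,z_2)=(\ii,-\ii y)$ gives
\[
 E\exp\{\ii y\Delta+\ii W(g)\}=\varphi(y)\exp(y^2\|g_0\|^2/2)\exp(-\|g\|^2/2).
\]
Bounded $g$ are dense in $\HH$. Hence $\Delta$ is independent of $X$, and its law does not depend on the subsequence.

By \eqref{eq:condlaw}, $(\Delta_n,X_n)$ also converges under $\PP$, with independent components and the same law of $\Delta$. By \eqref{eq:wdec}, finite linear combinations of the coordinates of $X_n$ approximate $W_n(g_0)$ in $L^2(\PP^n)$, uniformly in $n$. So $\Delta_n$ is asymptotically independent of $W_n(g_0)$, whose limit is $N\{0,\var(\phi_{\AJ})\}$ by \eqref{eq:ajw}. This proves the theorem.

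\section{Proof of Theorem~4}
The data are equivalent to the first $m$ records and the counts of the other $n-m$ subjects, and these $m+1$ components are independent.

\subsection{A bounded number of records}
A single record is determined by its own counts. Applying Theorem~\ref{thm:kl}(i) to each component bounds the divergence between the laws of the data under $\PP$ and $\PP^*$ by $(m+1)J$. As in \eqref{eq:transfer}, the relation $T_n-\widehat p_k(t)=o_p(n^{-1/2})$ passes from $\PP^*$ to $\PP$. This proves (i).

\subsection{The augmented estimator}
Let $\delta_j(s)=\{q_{jk}(s,t)-P_{jk}(s,t)\}/G(s)$, so that $\phi_q=\phi_{\AJ}+\int_0^t\delta_{Y(s-)}(s)\dd M^C(s)$. Both $\sum_jp_j(s)q_{jk}(s,t)$ and $\sum_jp_j(s)P_{jk}(s,t)$ equal $p_k(t)$, and $\delta_j=0$ for absorbing $j$. Hence $\delta_{Y(s-)}(s)$ has mean zero given $C\wedge D\ge s$.

The integrands in \eqref{eq:aug} sum to zero over the risk set, so $N_i^C$ may be replaced there by $M_i^C$. Consider the remainder
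\[
 r_n=n^{-1/2}\sum_{i>m'}\int_0^t\{\check\delta_{Y_i(s-)}(s)-\bar\delta(s)-\delta_{Y_i(s-)}(s)\}\dd M_i^C(s).
\]
Given the first $m'$ records, this is a martingale integral. Its integrand is $\check\delta-\delta$ centred over the risk set, minus the risk-set average of $\delta$. Centring does not increase a sum of squares. The squared average of $\delta$, multiplied by the size of the risk set, has mean at most $G(t)^{-2}$. The isometry therefore gives
\[
 E(r_n^2\mid\text{first }m'\text{ records})\le\int_0^t\sum_jp_j(s)\{\check\delta_j(s)-\delta_j(s)\}^2\dd\Lambda_C(s)+\frac{\Lambda_C(t)}{nG(t)^2}.
\]
As $m'\to\infty$, both $\check G$ and $\check P(\cdot,t)$ are uniformly consistent on $[0,t]$; for the latter see \citet[Appendix~C.1]{mao2026}. By the law of large numbers, $\check q_{jk}(s,t)$ is consistent wherever $p_j(s)>0$. Also, $|\check\delta_j|\le2/G(t)$ with probability tending to one. Dominated convergence shows that the last display tends to zero in probability, so $r_n=o_p(1)$. The omitted terms $n^{-1/2}\sum_{i\le m'}\int_0^t\delta_{Y_i(s-)}(s)\dd M_i^C(s)$ have variance $O(m'/n)$. Hence $\widetilde p_k(t)$ has influence function $\phi_q$.

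Since $E(\phi_q\mid Y)=I\{Y(t)=k\}-p_k(t)$, the third lemma gives regularity at $\PP$. Under $\PP^*$ the same expansion holds with $\delta=0$, so $\widetilde p_k(t)-\widehat p_k(t)=o_p(n^{-1/2})$. By contiguity this also holds under each $\PP^*_{n,g}$, which gives Markov regularity. This proves (ii).

\subsection{The lower bound}
If the path of $Y$ has density $1+n^{-1/2}\zeta^Y$, the record has density $1+n^{-1/2}\zeta$, where $\zeta=E(\zeta^Y\mid\mathcal F_\tau)$. Let $\mathcal T$ be the linear space of these $\zeta$. Because $m=o(n)$, the likelihood ratio of the first $m$ records tends to one. Theorem~\ref{thm:lr}(iii), applied to the other $n-m$ subjects, shows that the experiment is locally asymptotically normal with score $\Pi\zeta$.

Let $\mathcal S_0\subset\mathcal A$ consist of the $w(0,h)$ with $h$ supported on censoring types. These are the square-integrable integrals of functions of $\{s,Y(s-)\}$ against $M^C$. By \eqref{eq:ajw}, $\phi_q\in\phi_{\AJ}+\mathcal S_0\subset\mathcal A$. The change in the target, multiplied by $n^{1/2}$, is therefore
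\[
 E[\zeta^YI\{Y(t)=k\}]=E(\phi_q\zeta)=E(\phi_q\Pi\zeta).
\]
We use the convolution theorem for locally asymptotically normal experiments \citep[Theorem~3.11.2]{vdvw1996}. It states that the limit of a regular estimator is a centred normal variable plus an independent variable, where the normal variance is the squared norm of the derivative of the target on the linear space of scores. It remains to show that $\phi_q$ lies in the closure of $\Pi\mathcal T$, for that variance is then $\var(\phi_q)$.

Suppose that $w(g)\in\mathcal A$, with $g=(a,h)$, is orthogonal to $\Pi\mathcal T$. Then it is orthogonal to $\mathcal T$, so $E\{w(g)\mid Y\}=0$. Let $N^Y_{jl}$ count the uncensored $j\to l$ transitions. Since $M^C$ is a martingale given $Y$,
\[
 E\{w(g)\mid Y\}=a_{Y(0)}+\sum_{j\ne l,\ l\le K}\int_0^\tau G(s)h_{jl}(s)\big[\mathrm dN^Y_{jl}(s)-I\{Y(s-)=j\}\lambda_{jl}(s)\dd s\big].
\]
This is a score of the form \eqref{eq:score} for the uncensored process $Y$, which also satisfies \eqref{eq:cond}. By Theorem~\ref{thm:lr}(i) applied to $Y$, it vanishes only if $a$ and the $h_{jl}$ with $l\le K$ are null. Hence $w(g)\in\mathcal S_0$. Now $\phi_q$ is orthogonal to $\mathcal S_0$. For integrals over $[0,t]$ this is Proposition~3 of \citet{mao2026}, and for those over $(t,\tau]$ it holds because $\phi_q$ is $\mathcal F_t$-measurable. So $\phi_q$ is orthogonal to every element of $\mathcal A$ that is orthogonal to $\Pi\mathcal T$. As $\mathcal A$ is closed and contains $\phi_q$, this places $\phi_q$ in the closure of $\Pi\mathcal T$ and proves (iii).

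\end{document}
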